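# Sharp Penalty Thresholds for Mitigating Algorithmic Collusion in $n$-Player Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning agents that meet repeatedly can keep prices high by threatening to retaliate. Sivachandran and Paleja proposed CURB, which charges each agent $\lambda$ times a total variation (TV) measure of its response to defection. For two players, and $\lambda$ above a code-dependent threshold, they showed that every Simple Penal Code (SPC) fixed point is trivial. We prove that, for any number of players and every $\lambda>0$, every SPC fixed point repeats a Nash equilibrium of the stage game. Other equilibria can evade CURB at every $\lambda$, so we also study a uniform version of its penalty. For that version, all fixed points are stage-game Nash once $\lambda>\delta\rho(L)$, where $\delta$ is the discount factor and $\rho(L)$ is the spectral radius of the matrix of payoff externalities. This threshold is sharp at every $\delta$ when $L$ has equal row sums, and for every $L$ as $\delta\to1$. Finally, we give a decentralized learner that, above the same threshold, converges almost surely to Nash policies in Bertrand and Cournot competition.

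## 1 Introduction

When pricing software spread through Germany's retail gasoline market, margins rose in the duopolies where both stations had adopted it [5]. Simulations suggest one way this can happen: independent Q-learners reach high prices and answer a price cut with a temporary price war [8].

Sivachandran and Paleja [1] model this behavior by Abreu's Simple Penal Codes [2] and penalize it through reward shaping. Their main theorem concerns two players. It says that an SPC fixed point is trivial if
$$\alpha<\varepsilon^*/2\qquad\text{and}\qquad\lambda>\lambda^*=\frac{R}{\varepsilon^*-2\alpha}.$$
Here $R$ is the payoff range, $\alpha$ is the error of the defection detector, and $\varepsilon^*\in(0,1]$ depends on the code being excluded. They claim neither that the surviving path is Nash nor that learning converges. They leave open the case $n>2$, and whether their signal detects collusion sustained in other ways. We ask how large the penalty really has to be, and make three contributions. **1)** For CURB's own penalty, we prove that all $n\ge2$, all $\lambda>0$ and all $\alpha<1/2$ suffice, and that the outcome is stage-game Nash (Theorem 1(a)). **2)** We show that delayed retaliation is invisible to that penalty (Proposition 2). For a uniform TV penalty we remove the SPC hypothesis and the detector, obtain the threshold $\delta\rho(L)$ (Theorem 1(b)), and prove matching lower bounds (Theorem 3). **3)** We give a learner that provably converges above this threshold, without belief injection (Theorem 2).

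## 2 Related Work

**Observation of algorithmic collusion.** Calvano et al. [8] found reward–punishment patterns among Q-learners. De Moraes and De Losso [15] argue that such patterns need not come from a punishment scheme, and Wang and Wu [19] exhibit learning dynamics that select collusive equilibria with bounded recall. Both motivate guarantees that do not presuppose an SPC.

**Mitigation approaches.** Alternatives to reward shaping include platform rules [13] and audits of data or policies [11, 12]. To our knowledge, [1] gives the only earlier guarantee for a TV penalty.

**Costly strategies.** Rubinstein [18] and Abreu and Rubinstein [3] observed that a player who pays for complexity drops threats that are never used, and that threats exercised on the path can survive. Proposition 4 adapts the first idea and Theorem 3 uses the second. Banks and Sundaram [7] obtain stage-game Nash play when transitions are costly. Muhammad and Joseph [16] study cost thresholds for deterministic automata in the two-player prisoner's dilemma.

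**Positioning of this work.** A TV cost is continuous, so randomizing agents can retain a small threat at a small price. Our threshold determines when such threats can support one another. Pai, Roth and Ullman [17] derive approximate stage-game equilibrium from an assumed bound on each player's influence, whereas here the influence is chosen and is forced to zero. Elliott and Golub [9] use the spectral radius of an externality matrix to characterize Pareto efficiency. We also borrow interleaved punishments [10], jointly controlled lotteries [6], and learning in phases with inertia [4, 20].

## 3 Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$. Agent $j$ has a finite set $A_j$ of at least two actions and a payoff $r_j$ on $A=\prod_iA_i$, extended multilinearly to mixed actions. Payoffs lie in $[r_{\min},r_{\max}]$, and $R=r_{\max}-r_{\min}$.

**Theoretical regime.** Agents observe a state in a finite set $S$, with initial state $s_1$. The next state is a function of the current state and joint action. *Recall $k$* means that $S=A^k$ lists the last $k\ge1$ joint actions. A policy is a map $\pi_j:S\to\Delta(A_j)$, and it is *constant* if it does not depend on the state. For $\delta\in(0,1)$, the value from state $s$ is
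$$U_j(\pi;s)=(1-\delta)\,\mathbb E\sum_{t\ge1}\delta^{t-1}r_j(a^t).$$
Given a penalty $P_j\ge0$, the shaped reward is $r_j-\lambda P_j(\pi_j)$. The shaped value is $J_j(\pi;s)=U_j(\pi;s)-\lambda P_j(\pi_j)$.

### 3.1 Fixed Points

**Definition 1 (Fixed point).** A profile $\pi$ is a *fixed point* if, for every $j$:

- **(G)** $\pi_j$ is greedy for its own shaped Q-function against $\pi_{-j}$;
- **(O)** $J_j(\pi;s)\ge J_j(\pi'_j,\pi_{-j};s)$ for every policy $\pi_j'$ and every state $s$.

This is the notion used in [1], where the proof of Proposition 4 ends by invoking (O). We list (O) separately because it does not follow from (G).

**Observation 1.** The penalty lowers all entries of the Q-function by the same amount. Hence (G) holds exactly when $\pi_j$ is an unshaped best response from every state, whatever $\lambda$ is. Grim trigger in a patient prisoner's dilemma satisfies (G) for every $\lambda$, so the theorem of [1] would be false under (G) alone.

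Theorem 1 uses only (O), and our counterexamples satisfy both conditions. Section 5.3 gives a learner that compares shaped values as (O) does, and a modified reward for which (G) alone is enough.

### 3.2 Simple Penal Codes and the CURB Penalty

A simple strategy profile $\sigma(Q^0,\dots,Q^n)$ follows the pure path $Q^0$. It starts the path $Q^i=(q^i(1),q^i(2),\dots)$ whenever agent $i$ alone deviates. It is an *SPC* if it is subgame perfect [2]. A profile $\pi$ *implements* $\sigma$ if, started at $s_1$, it agrees with $\sigma$ after every history without simultaneous deviations. Let $S^0$ be the set of states visited when everyone follows $\pi$ from $s_1$.

For each $i$, partition $S$ into nonempty sets $D_i$ and $C_i$, according to whether $i$ has defected. States are sampled from a fixed law $\mu$ of full support, and we write $\pi_j(\cdot\mid E)=\sum_s\mu(s\mid E)\pi_j(s)$. A noisy flag $\phi_i$ reports whether the state lies in $D_i$.

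**Assumption 1 ($\alpha$-precise flags).** There are $w_i,w_i'\in[0,\alpha]$ such that, for every policy $\pi_j$,
$$\begin{aligned}\pi_j(\cdot\mid\phi_i=1)&=(1-w_i)\,\pi_j(\cdot\mid D_i)+w_i\,\pi_j(\cdot\mid C_i),\\ \pi_j(\cdot\mid\phi_i=0)&=w_i'\,\pi_j(\cdot\mid D_i)+(1-w_i')\,\pi_j(\cdot\mid C_i).\end{aligned}$$

This is the mixture identity behind Corollary 2 and Proposition 3 of [1]. It holds for any flag of precision at least $1-\alpha$ whose errors depend on the state only through membership in $D_i$. The *CURB penalty*, as in Algorithm 1 of [1], is
$$P_j^{\rm CURB}(\pi_j)=\max_{i\ne j}\big\|\pi_j(\cdot\mid\phi_i=1)-\pi_j(\cdot\mid\phi_i=0)\big\|_{TV}.$$

**Definition 2 (SPC profile).** An *SPC profile* is a profile that implements an SPC with defection sets $D_i$. That is, $D_i\cap S^0=\emptyset$, and $\pi$ plays $q^i(1)$ at every state of $D_i$. An *SPC fixed point* is an SPC profile that is a fixed point.

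Thus $D_i$ may be the set of states recording that $i$ has just deviated. It may also be the whole punishment phase when play is constant within that phase, as in the proofs of [1]. We do not require any path to be constant.

## 4 Detecting Retaliation via Total Variation Distance

### 4.1 What the CURB Signal Detects

**Proposition 1 (No SPC escapes detection).** Under Assumption 1 with $\alpha<1/2$, if $\pi$ is an SPC profile and $P_j^{\rm CURB}(\pi_j)=0$, then $\pi_j$ is a constant pure policy.

*Proof.* Fix $i\ne j$. Subtracting the two identities gives
$$(1-w_i-w_i')\,\|\pi_j(\cdot\mid D_i)-\pi_j(\cdot\mid C_i)\|_{TV}=0.$$
The first factor is positive, and $\pi_j(\cdot\mid D_i)$ is the point mass at $q^i_j(1)$. So $\pi_j(\cdot\mid C_i)$ is the same point mass. Since $\mu$ has full support, $\pi_j$ plays $q_j^i(1)$ at every state. ∎

The SPC hypothesis cannot be dropped.

**Proposition 2 (Delayed retaliation is invisible).** Let $e$ be a pure stage-game Nash equilibrium, and let $q\in A$ satisfy $r_j(q)>r_j(e)$ for all $j$. With recall 2, let $\pi$ play $q$ if $a^{t-2}=q$, and $e$ otherwise. Let $\phi_i=\mathbf 1[a_i^{t-1}\ne q_i]$, and let $\mu$ be uniform or the stationary law of $\varepsilon$-greedy play under $\pi$, with $\varepsilon>0$. For $\delta$ close to 1, $\pi$ has zero CURB penalty and is a fixed point for every $\lambda$.

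*Proof sketch.* Odd and even periods form two independent trigger games. The flag looks at one of them and the response takes place in the other. See Appendix A.1 for the full proof.

### 4.2 A Signal That Needs No Detector

**Definition 3 (Uniform penalty and externality matrix).** The *reactivity* of a policy is
$$d(\pi_j)=\max_{s,s'\in S}\|\pi_j(s)-\pi_j(s')\|_{TV}.$$
The *uniform penalty* is $P_j(\pi_j)=d(\pi_j)$. For a profile $\pi$, we write $d$ for the vector with entries $d_j=d(\pi_j)$. The *externality matrix* $L$ has $L_{jj}=0$ and
$$L_{ji}=\max_{a\in A,\ a_i'\in A_i}|r_j(a)-r_j(a_i',a_{-i})|\qquad(i\ne j).$$
Its spectral radius is $\rho(L)$.

By convexity, $d(\pi_j)$ bounds the CURB signal under every flag and sampling law. The next proposition bounds what an agent gains from reacting in terms of how much its rivals react.

**Proposition 3 (The value of reacting).** Let $\pi$ be any profile, and let $(b,s^*)$ attain $M_j=\max_{b\in A_j,\,s\in S}r_j(b,\pi_{-j}(s))$. Then the constant policy $b$ satisfies
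$$U_j(b,\pi_{-j};s^*)\ \ge\ M_j-\delta(Ld)_j\ \ge\ U_j(\pi;s^*)-\delta(Ld)_j .$$

*Proof.* Changing a distribution changes the expectation of a function by at most the function's oscillation times the TV distance. Changing the rivals' mixed actions one at a time gives
$$|r_j(x,\pi_{-j}(s))-r_j(x,\pi_{-j}(s'))|\le(Ld)_j\tag{1}$$
for all $x\in\Delta(A_j)$ and $s,s'\in S$. From $s^*$, policy $b$ therefore earns $M_j$ in expectation in the first period, and at least $M_j-(Ld)_j$ in each later period. No policy earns more than $M_j$ in expectation in any period. ∎

## 5 Suppressing Collusion via Reward Shaping

### 5.1 Reward Shaping Removes the Signal

**Proposition 4 (Any positive weight suffices).** Under Assumption 1, for every $\lambda>0$, an SPC fixed point of the CURB penalty has $P_j^{\rm CURB}(\pi_j)=0$ for all $j$.

*Proof.* Let $y=\pi_j(\cdot\mid S^0)$. Define $\pi_j'=\pi_j$ on $S^0$ and $\pi_j'=y$ elsewhere. Play from $s_1$ is unchanged, so $U_j(\pi_j',\pi_{-j};s_1)=U_j(\pi;s_1)$.

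Fix $i\neq j$. Since $D_i$ misses $S^0$, we have $\pi_j'(\cdot\mid D_i)=y$. The set $C_i$ consists of $S^0$, over which $\pi_j'$ averages to $y$, and of states where $\pi_j'$ equals $y$. Hence $\pi_j'(\cdot\mid C_i)=y$ as well. So $\pi_j'$ has zero signal against all rivals at once, and (O) at $s_1$ gives $\lambda P_j^{\rm CURB}(\pi_j)\le0$. ∎

**Proposition 5 (Spectral bound).** Let $\lambda>\delta\rho(L)$. If $\pi$ satisfies (O) for the uniform penalty up to an additive error $\eta\ge0$, then, coordinatewise,
$$d\le\eta\,(\lambda I-\delta L)^{-1}\mathbf 1 .$$

*Proof.* Constant policies pay no penalty, so Proposition 3 gives $\lambda d_j\le\delta(Ld)_j+\eta$ for each $j$. Thus $(\lambda I-\delta L)d\le\eta\mathbf 1$. The series $(\lambda I-\delta L)^{-1}=\lambda^{-1}\sum_{l\ge0}(\delta L/\lambda)^l$ converges and has nonnegative entries, so multiplying by it preserves the inequality. ∎

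### 5.2 Theoretical Guarantees

**Theorem 1 (Main Theorem).** Consider any finite game with $n\ge2$ agents, any finite state space, and any $\delta\in(0,1)$.

**(a)** Under the CURB penalty and Assumption 1 with $\alpha<1/2$, for **every $\lambda>0$**, every SPC fixed point is trivial. All its paths repeat one pure Nash equilibrium of the stage game.

**(b)** Under the uniform penalty, for **every $\lambda>\delta\rho(L)$**, the fixed points are exactly the constant profiles that play a stage-game Nash equilibrium, pure or mixed.

*Proof.* In (a), Propositions 4 and 1 show that every policy is constant and pure. In (b), Proposition 5 with $\eta=0$ shows that every policy is constant. In both cases, (O) applied to constant deviations is the stage-game Nash condition. Conversely, against constant rivals, a constant best response earns the largest possible payoff in every period and pays no penalty. It therefore satisfies (G) and (O). ∎

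**Remark 1 (Comparison with [1]).** Part (a) contains Theorem 1 of [1]. For the two-phase policies treated there, the policy $\pi_j'$ in Proposition 4 is constant. The mixture identity is then needed only for $\pi_j$ itself, and $\mu$ may depend on the policy.

Neither parameter range in (a) can be enlarged. If $\lambda=0$, or if $w_i=w_i'=1/2$, the shaping term vanishes identically and grim trigger is a fixed point. In (b), the two-player threshold is $\delta\sqrt{L_{12}L_{21}}\le\delta R$, while $\lambda^*\ge R$.

Part (b) survives imperfect optimization.

**Corollary 1 (Approximate fixed points).** Under the conditions of Proposition 5, at every state agent $j$ gains at most $\eta+Rd_j+2(Ld)_j$ from a stage-game deviation. For fixed $\lambda>\rho(L)$, this is $O(\eta)$ uniformly in $\delta$ and $S$.

*Proof.* By Proposition 3 and approximate optimality, $U_j(\pi;s^*)\ge M_j-(Ld)_j-\eta$. So some state $s'$ has $r_j(\pi(s'))\ge M_j-(Ld)_j-\eta$. By (1) and the same estimate for $j$'s own action, $r_j(\pi(s))\ge r_j(\pi(s'))-(Ld)_j-Rd_j$ for every $s$. No deviation earns more than $M_j$. Uniformity follows from $(\lambda I-\delta L)^{-1}\le(\lambda I-L)^{-1}$ entrywise. ∎

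### 5.3 Learning Under the Penalty

By Observation 1, a learner that only compares actions does not feel a penalty that is the same for all actions. We give two remedies. The first keeps the reward and compares policies.

**The algorithm.** Fix a recall $k$ and an exploration rate $\varepsilon\in(0,1)$. Each agent holds a deterministic policy and uses the uniform penalty. Phase $h=1,2,\dots$ lasts $h$ periods, and in it agent $j$ proceeds as follows.

1. It plays its policy $\varepsilon$-greedily. For each pair $(s,a_j)$, it stores the outcome (reward and next state) seen most often during the phase.
2. At the end of the phase, it keeps its policy if some pair was not visited or a private fair coin shows tails. Otherwise it *revises* by steps 3 and 4.
3. Its candidates are its current policy, all constant pure policies, and any further deterministic policies, such as the greedy policy of a Q-table. It computes their shaped values from the stored transitions. It discards each non-constant candidate that a constant candidate strictly beats at some state.
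4. It keeps its policy if that policy is a survivor of highest value at $s_1$. Otherwise it picks such a survivor uniformly at random.

A stage game is *weakly acyclic* if, from every pure profile, some finite sequence of strictly improving unilateral best replies reaches a pure Nash equilibrium.

**Theorem 2 (Convergence).** Let $\lambda>\delta\rho(L)$. From any initial policies, almost surely all policies are constant after finitely many phases. If the stage game is weakly acyclic, they almost surely reach a constant pure Nash profile and stay there. This covers logit Bertrand competition with prices above cost and linear Cournot competition, for every $n$ and all finite grids.

*Proof sketch.* Eventually all stored transitions are exact. Proposition 3 then empties the set of reactive agents within $n$ rounds of revisions. What remains is best reply with inertia in the stage game. See Appendix A.2 for the full proof.

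The second remedy keeps ordinary Q-learning and makes the charge depend on the action.

**Proposition 6 (Greedy fixed points).** Let $\pi$ be deterministic. Suppose that in each episode agent $j$ draws an action $b$ from the range of $\pi_j$ and receives $r_j-\lambda\,d(\pi_j)\mathbf 1[a_j\ne b]$. If $\lambda>2R$, then $\pi$ satisfies (G) for every draw if and only if it is a constant pure Nash profile.

*Proof.* If $\pi_j$ is not constant, then $d(\pi_j)=1$, and some $b$ in its range has discounted frequency at most $1/2$ from $s_1$. Fix the reward function of that draw. Under it, $\pi_j$ earns at most $r_{\max}-\lambda/2<r_{\min}$, while always playing $b$ earns at least $r_{\min}$. For a fixed reward function, a policy that is greedy for its own Q-function is optimal, so (G) fails. If all policies are constant, the rewards are unshaped and (G) is the Nash condition. ∎

## 6 Sharpness of the Threshold

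Call a profile *supra-competitive* if, from some state, its unshaped value gives every agent at least its best stage-game Nash payoff and gives some agent more.

**Theorem 3 (Matching lower bounds).** Let $L$ be a nonnegative $n\times n$ matrix with zero diagonal, and let $\lambda>0$. The uniform penalty has a supra-competitive fixed point in each of the following cases.

**(a)** If $L$ has equal row sums and $\lambda<\delta\rho(L)$: in some game with externality matrix $L$, with recall 1.

**(b)** If $\lambda<\rho(L)$: in some game with externality matrix $L$, with finite recall, for all $\delta$ close to 1.

**(c)** If $\lambda<(n-1)R$: in some $n$-player game with payoff range $R$, with finite recall, for all $\delta$ close to 1.

*Proof sketch.* In (a), agents must react in order to coordinate on a moving target, after which a trigger threat costs nothing extra. In (b) and (c), reactivities are nearly proportional to a Perron vector of $L$. Rare random drills force an agent that lowers its reactivity to reveal this, and its rivals then spend their own reactivity on punishing it. See Appendix A.3 for the full proof.

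Part (a) covers the externality matrix of every symmetric game. Since $\rho(L)\le(n-1)R$, Theorems 1(b) and 3 give two exact thresholds.

**Corollary 2.** A weight $\lambda>0$ on the uniform penalty excludes supra-competitive fixed points, for all $\delta$ and all recalls:

- in all games with externality matrix $L$ if and only if $\lambda\ge\rho(L)$;
- in all $n$-player games with payoff range $R$ if and only if $\lambda\ge(n-1)R$.

## 7 Discussion & Conclusion

The two parts of Theorem 1 have different causes. Under a penal code, an agent can erase its CURB signal by changing behavior that never occurs, so any positive weight is enough. General equilibria can test an agent's reactivity on the path. The penalty must then outweigh the harm that the agents can impose on one another, which $\rho(L)$ measures.

**Limitations.** Theorem 1(a) assumes exact optimality and Assumption 1. The uniform penalty charges for all dependence on the state, including harmless dependence. The lower bounds are worst-case, so a particular market may need less. For unequal row sums, sharpness is proved only as $\delta\to1$. Theorem 2 concerns the learner of Section 5.3, and we do not prove convergence of the sliding-window algorithm of [1].

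**Conclusion.** For any number of agents, an arbitrarily small CURB penalty reduces SPC fixed points to stage-game Nash play. Excluding all collusive fixed points requires a stronger signal. The uniform TV signal achieves this at a sharp weight that does not grow with the agents' memory and stays bounded as they become patient.

## Appendix A: Proofs

### A.1 Proof of Proposition 2

The profiles $q$ and $e$ differ in at least two coordinates, since otherwise $q$ would be a profitable unilateral deviation from $e$. So no agent can produce $q$ while its rivals play $e$.

Against $\pi_{-j}$, the odd and even periods are two separate repeated games with discount factor $\delta^2$. In each, the rivals play grim trigger. Thus $\pi_j$ is an unshaped best response from every state whenever
$$(1-\delta^2)\max_b r_j(b,q_{-j})+\delta^2r_j(e)\le r_j(q).$$
This holds for $\delta$ close to 1, and gives (G).

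Under $\varepsilon$-greedy play, $a^t$ is drawn from a strictly positive kernel applied to $a^{t-2}$. If $\nu$ is the stationary law of that kernel, the unique stationary law of $(a^{t-1},a^{t-2})$ is $\nu\otimes\nu$. The uniform law is also a product. The flag depends only on $a^{t-1}$ and the policy only on $a^{t-2}$, so the signal is zero. Hence $\pi_j$ both maximizes $U_j$ and minimizes the penalty, which gives (O). ∎

### A.2 Proof of Theorem 2

**Estimates are eventually exact.** Call a phase *accurate* if every agent $j$ visits every pair $(s,a_j)$ and stores the outcome produced by $(a_j,\pi_{-j}(s))$.

Given any past, a specified pair occurs at the end of the next $k+1$ periods with probability at least $p=(\varepsilon^n/|A|)^{k+1}$. Its number of visits in phase $h$ therefore stochastically dominates a binomial variable with parameters $\lfloor h/(k+1)\rfloor$ and $p$. At successive visits, the rivals' joint actions are i.i.d. Their unique mode is $\pi_{-j}(s)$, by a margin that depends only on $\varepsilon$ and the action sets.

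Apply Hoeffding's inequality to the number of visits. Apply it again to the frequencies, with a union bound over all sample sizes above half the binomial mean. Given any past, phase $h$ is then inaccurate with probability at most $c_1e^{-c_2h}$, for constants $c_1,c_2>0$. By the Borel–Cantelli lemma, almost surely all late phases are accurate. The coin tosses then make every agent revise infinitely often.

**Reactivity disappears.** Define
$$F(B)=\Big\{j:\ \delta\sum_{i\in B}L_{ji}\ge\lambda\Big\},\qquad B_0=N,\qquad B_{l+1}=F(B_l).$$
The map $F$ is monotone, so the sets $B_l$ decrease. If $F(B)=B$, then $(\lambda I-\delta L)\mathbf 1_B\le0$, and the nonnegative inverse from Proposition 5 forces $B=\emptyset$. Hence $B_n=\emptyset$.

Consider an accurate phase in which all agents with non-constant policies lie in $B_l$, so that $d\le\mathbf 1_{B_l}$. A non-constant deterministic candidate pays $\lambda$. By Proposition 3, a revising agent outside $F(B_l)=B_{l+1}$ discards all such candidates. So, in accurate phases, the non-constant agents remain within $B_l$, and they lie within $B_{l+1}$ once everyone has revised. After $n$ such rounds following the last inaccurate phase, all policies are constant, and they remain constant.

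**Policies reach Nash.** In an accurate phase with constant policies, the survivors are the constant pure policies, and their values are their stage payoffs. A revising agent keeps a best reply, or else moves to a uniformly chosen one. In particular, Nash profiles are absorbing in accurate phases.

Suppose the game is weakly acyclic. From any pure profile there is a best-reply path to equilibrium with fewer than $|A|$ steps. For large $h$, each prescribed step has conditional probability at least $2^{-n-1}/|A|$: the phase is accurate, only the required agent revises, and it picks the required reply. Hence every late block of $|A|$ phases that starts with constant policies visits a constant Nash profile with probability bounded away from zero. By the conditional Borel–Cantelli lemma, such visits almost surely occur infinitely often. Any visit after the last inaccurate phase is permanent.

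**Bertrand and Cournot.** We use standard potentials in the sense of [14]. In logit Bertrand competition,
$$r_j=\frac{(p_j-c_j)\,g_j(p_j)}{g_0+\sum_ig_i(p_i)},$$
where $c_j$ is the cost, each $g_i$ is positive, and $g_0\ge0$. The function
$$\Phi=\frac{\prod_i(p_i-c_i)g_i(p_i)}{g_0+\sum_ig_i(p_i)}$$
equals $r_j$ times a positive factor that does not depend on $p_j$.

In linear Cournot competition, $r_j=(a-b\sum_iq_i)q_j$. The function $\Phi=a\sum_iq_i-b\sum_{i\le l}q_iq_l$ differs from $r_j$ by a term that does not depend on $q_j$.

In both games every strict improvement raises $\Phi$, so both are weakly acyclic. ∎

### A.3 Proof of Theorem 3

**A common lottery.** In each construction, an action consists of a *move* and a payoff-irrelevant *tag* in $\mathbb Z_K$. The prescribed policies draw the tag uniformly and independently of the move, so tags add nothing to reactivity. Let $z_t$ be the sum of the tags of period $t-1$, which is a function of the state at $t$.

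Fix any initial state, and let at most one agent deviate. Let $\mathcal F_t$ be generated by all actions before period $t$ and the moves of period $t$. Some agent still draws a uniform tag, so
$$z_{t+1}\text{ is uniform and independent of }\mathcal F_t\qquad(t\ge1).\tag{2}$$

We also use the following fact. If the deviator uses a policy of reactivity $d'$, then any conditional law of its move given earlier play is an average of its move distributions over states. By convexity, any two such laws are within $d'$ in TV distance.

#### Part (a)

Every row of $L$ sums to $\rho=\rho(L)$. Choose $\xi\in(0,1)$ and $K\geq 2$ with $\delta\rho(1-\xi)(1-1/K)\ge\lambda$. A move is a pair $(u_j,b_j)\in\mathbb Z_K\times\{C,D\}$, and
$$r_j=(1-\xi)\sum_iL_{ji}\mathbf 1[u_i=u_j]+\xi\Big(\sum_iL_{ji}\mathbf 1[b_i=C]+\delta\rho\,\mathbf 1[b_j=D]\Big).$$
The externality matrix of this game is $L$. Prescribe $u_j=z_t$, and prescribe $b_j=C$ exactly when everyone chose $C$ in the previous period. This policy has recall 1 and reactivity 1.

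No deviation raises the value of the second summand of $r_j$. While the rivals play $D$, they continue to do so, and $D$ is optimal. While they play $C$, the bracket has value $\rho$ under compliance and at most $(1-\delta)\rho+\delta\rho=\rho$ under defection.

Compliance maximizes the first summand in every period. Let $j$ deviate to a policy of reactivity $d'$. For $t\ge2$, let $y_z$ be the law of $u_j$ given $z_t=z$. Then
$$\sum_zy_z(z)\le y_0(0)+\sum_{z\ne0}\big(y_0(z)+d'\big)=1+(K-1)d'.$$
By (2), agent $j$ misses $z_t$ with probability at least $(1-1/K)(1-d')$ in every period $t\ge2$. Its loss is therefore at least
$$\delta\rho(1-\xi)(1-1/K)(1-d')\ge\lambda(1-d'),$$
and the right side is the penalty it saves. So (G) and (O) hold.

From a cooperative state each agent earns $\rho$. In every stage-game equilibrium all agents choose $D$, and each earns at most $(1-\xi)\rho+\xi\delta\rho<\rho$. ∎

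#### Part (b)

**Parameters.** By the Perron–Frobenius theorem, there is a nonzero $v\ge0$ with $Lv=\rho(L)v$. Let $B$ be its support. For $j\notin B$ we have $(Lv)_j=0$, so $L_{ji}=0$ for all $i\in B$.

For $j\in B$, set $m_j=\lceil\tau/v_j\rceil$. For large $\tau$, we have $m_j\ge3$ and
$$H_j:=\sum_{i\in B}\frac{L_{ji}}{m_i}>\frac{\lambda}{m_j}\qquad(j\in B).$$
Choose $\beta\in(0,1)$, the reciprocal of an integer, with $(1-\beta)H_j>\lambda/m_j$ for all $j\in B$. Put $\gamma_j=\beta/(m_j+1)$. Next choose an integer $T$ large, and then $c>0$ small. For all $\delta$ close to 1,
$$\big[(1-\beta)H_j-c\delta^{-T}\big]\,\delta^{T+1}\big(1-(1-\gamma_j)^T\big)>\frac\lambda{m_j}\qquad(j\in B).\tag{3}$$

**The game.** Agent $j\in B$ has moves $b_j\in\{\star,0,1,\dots,m_j\}$. Every other agent has moves $\{\star,1\}$. The payoff is
$$r_j=c\,\mathbf 1[b_j=\star]-\sum_iL_{ji}\mathbf 1\big[b_i\in\{\star,0\}\big].$$
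Call the subtracted term the *harm* to $j$. The externality matrix is $L$, and in every stage-game equilibrium all agents play $\star$.

**The policies.** Let $K=\beta^{-1}\prod_{j\in B}(m_j+1)$. Fix a bijection $z\mapsto(z^0,(z^j)_{j\in B})$ from $\mathbb Z_K$ to $\{1,\dots,\beta^{-1}\}\times\prod_{j\in B}\{0,\dots,m_j\}$. We use three terms.

- Period $t$ is a *drill* if $z_t^0=1$.
- An *offense* occurs at $t$ if some $j\in B$ plays $\star$, or plays $z_t^j$ during a drill.
- The *alarm* is on at $t$ if an offense occurred in one of the periods $t-T,\dots,t-1$.

With recall $T+1$, the state determines both the drill and the alarm. Agents outside $B$ always play $\star$. Agent $j\in B$ plays uniformly on $\{0,\dots,m_j\}$ with one move excluded. The excluded move is:

- $z_t^j$ in a drill;
- $0$ outside drills when the alarm is off;
- $1$ outside drills when the alarm is on.

Its reactivity is therefore $1/m_j$.

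An agent outside $B$ is affected only by agents with constant policies. It plays a best response and pays no penalty, so it satisfies (G) and (O). Fix $j\in B$ and any initial state.

**The loss from a deviation.** Let $p_t$ and $p_t^0$ be the probabilities that the alarm is on at $t$ under a deviation $\pi_j'$ and under compliance. Compliance creates no new offenses. Hence $p_t\ge p_t^0$ for all $t$, and $p_t^0=0$ for $t>T$.

The expected harm in period 1 does not depend on $j$'s policy. For $t\ge2$, the alarm is $\mathcal F_{t-1}$-measurable. By (2), the expected harm to $j$ is then $(1-\beta)H_jp_t$ plus a term that does not depend on $j$'s policy. Put
$$X=(1-\delta)\sum_{t>T}\delta^{t-1}p_t.$$
The deviation raises the discounted harm by at least $(1-\beta)H_jX$. Playing $\star$ at $t$ implies that the alarm is on at $t+T$, so the discounted gain from $\star$ is at most $c\delta^{-T}X$. Therefore
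$$U_j(\pi;s)-U_j(\pi_j',\pi_{-j};s)\ge\big[(1-\beta)H_j-c\delta^{-T}\big]X\ge0.\tag{4}$$
This proves (G). It also proves (O) for all deviations with $d(\pi_j')\ge1/m_j$.

**A less reactive agent fails drills.** Suppose $d(\pi_j')=(1-\theta)/m_j$ with $0<\theta\le1$. Fix $t\ge2$ and condition on $\mathcal F_{t-1}$. Let $y_l$ be the law of $j$'s move given a drill with $z_t^j=l$. Since $y_0(l)\le y_l(l)+(1-\theta)/m_j$,
$$1=y_0(\{\star,0\})+\sum_{l=1}^{m_j}y_0(l)\le\sum_{l=0}^{m_j}y_l(\{\star,l\})+1-\theta .$$
By (2), each of these $m_j+1$ drill events has probability $\gamma_j$. So an offense occurs at $t$ with conditional probability at least $\gamma_j\theta$.

Offenses up to period $t-1$ are $\mathcal F_{t-1}$-measurable, so this bound can be iterated. For $t\ge T+2$,
$$p_t\ge1-(1-\gamma_j\theta)^T\ge\theta\big(1-(1-\gamma_j)^T\big),$$
where the second step uses concavity in $\theta$. Hence $X\ge\theta\delta^{T+1}(1-(1-\gamma_j)^T)$. By (3) and (4), the loss exceeds $\lambda\theta/m_j$, which is the penalty saved. This completes the proof of (O).

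**The fixed point is supra-competitive.** Agents outside $B$ earn their Nash payoffs. For $j\in B$, the expected harm caused by members of $B$ is at most $H_j$ at every state. At a stage-game equilibrium that harm is $\sum_{i\in B}L_{ji}\ge3H_j$. Since (3) implies $c<H_j$, agent $j$ exceeds its Nash payoff by at least $2H_j-c>\lambda/m_j$. It is better off even after paying the penalty. ∎

#### Part (c)

Use the construction of part (b) with $B=N$ and $m_j=m$ for all $j$. Let the harm to $j$ be $R-c$ if at least one rival plays a move in $\{\star,0\}$, and zero otherwise. The payoff range is $R$.

Put $f_m=1-(1-1/m)^{n-1}$. Outside drills, the alarm raises the expected harm by $H_j=(R-c)f_m$. Since $mf_m\to n-1$, we can fix $m$ with $Rf_m>\lambda/m$ and $f_m\le1/3$. Choosing $\beta$, $T$, $c$ and $\delta$ in that order gives (3).

The proofs of (G) and (O) are unchanged. The expected harm is at most $H_j$ at every state, compared with $R-c\ge3H_j$ at a stage-game equilibrium. So the fixed point is again supra-competitive. ∎
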